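# The Kernel of the Hessian in Deep Learning: Overparameterization Without Flat Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the global minima of three-layer ReLU networks analyzed by Arjevani (2026), the dimension of the Hessian kernel is quadratic in the width $h$. Rescaling symmetry guarantees only $2h$. This paper shows that the guarantee cannot be improved, even by one, however overparameterized the network is.

For the regression problem of that work, in every dimension $d\ge6$ and at every sufficiently large width, we construct a global minimum whose Hessian kernel has dimension exactly $2h$. Its rescaling orbit is an entire connected component of the set of global minima. The smallest kernel dimension is also shown to be $\Theta(h)$ for every fixed $d\ge2$, including for mixtures of Gaussians, $\Theta(h^{3/2})$ for $d=1$, and $3d-1$ for $h=d$.

| Regime | Smallest kernel dimension at a regular global minimum | Result |
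|---|---|---|
| $d\ge6$, $h\ge40d+10^8$ | exactly $2h$ | Theorem 5 |
| $d\ge2$ fixed, $h\to\infty$ | $\Theta(h)$ | Theorem 7 |
| $d=1$, $h\to\infty$ | $\Theta(h^{3/2})$ | Theorem 8 |
| $h=d\ge2$ | exactly $3d-1$ | Theorem 9 |

*Table 1.* Three-layer networks of width $h$ fitting $\sum_{i\le d}\sigma(x_i)$. **Rigidity.** In the first row the target needs only $d$ neurons, yet all $h^2+O(dh)$ parameters are locally determined up to rescaling. **Forced flatness.** With one input, a superlinear kernel is unavoidable. **Comparison.** For $h=d$, the minima in Arjevani (2026) have kernel dimension $d(d+2)$.

Trained networks have highly degenerate Hessians (Sagun et al., 2016). Arjevani (2026) shows that degeneracy survives passage to the expected loss and separates two sources of it. *Orbit* directions come from global symmetries and contribute order $h$ zero eigenvalues. *Transverse* directions come from local degrees of freedom and contribute order $h^2$ on the families of points considered there.

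It is natural to expect the second bound at every global minimum once the network is much larger than its target. The surplus neurons must cancel, and the usual ways of making them cancel leave parameters free. We show that this expectation is false. Arbitrarily many neurons can cancel rigidly, so that no transverse direction remains.

## 1 Introduction

We first describe the setting and earlier work, and then outline the construction.

### 1.1 Phenomenology

Let $\sigma$ be the ReLU, and consider
$$N(x;W)=W_3\,\sigma\big(W_2\,\sigma(W_1x+b_1)+b_2\big)+b_3,\qquad x\in\mathbb R^d,$$
with $h$ neurons in each hidden layer. We write $\ell_i$ for the first-layer preactivations, $g_j=\sum_iw_{ji}\sigma(\ell_i)+b_{2,j}$ for the second-layer ones, and $a_j$ for the columns of $W_3$. The expected loss is $\mathcal L$. Both learning problems below are those of Arjevani (2026).

**Regression.** Inputs follow $\mathcal N(0,I_d)$, the target is $f(x)=\sum_{i=1}^d\sigma(x_i)$, and the loss is the squared loss. We take $h\ge d$, so the global minima are the weights realizing $f$.

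**Mixture of Gaussians.** There are $k\ge2$ equally likely classes $\mathcal N(c_j,\tau^2I_d)$, and the loss is the cross-entropy.

Call $W$ *regular* if every preactivation is nonzero almost everywhere. At a regular global minimum the Hessian $H$ is the Gauss–Newton form (Section 2.1). For regression, define
$$\operatorname{null}(d,h)=\min\{\dim\ker H:\ W\text{ is a regular global minimum}\}.$$
Rescaling gives $\operatorname{null}(d,h)\ge2h$ (Arjevani, 2026, Section 3.3). For $h=d\ge4$, the regular minima in Section 4.2 of that work have kernel dimension $h(h+2)$. We ask where the truth lies between the linear and quadratic bounds.

### 1.2 Previous attempts to determine the kernel

**Overparameterization.** For shallow sigmoidal networks, the Fisher matrix is nonsingular exactly when the network is irreducible (Fukumizu, 1996). For the shallow ReLU model of our regression problem, any surplus neuron destroys local strong convexity at global minima (Safran et al., 2021). Şimşek et al. (2021) describe the manifolds of minima produced by redundant neurons. Kühn and Rosenow (2026) attribute the small eigenvalues of ReLU networks to weakly broken symmetries of linear networks.

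**Identifiability.** Following Rolnick and Kording (2020), Phuong and Lampert (2020) and Grigsby et al. (2023), Grillo and Montúfar (2026) prove that every architecture with input and hidden widths at least two has an open set of identifiable parameters. They also show that a minimal network need not be identifiable. Gegenfurtner et al. (2026) describe the generic fibers of three-layer bottleneck networks. Grigsby et al. (2025) give examples of disconnected fibers, and of fibers on which the rank of the differential varies.

Two gaps remain.

- **A fixed target.** The identifiable networks in these works compute functions that use the whole architecture. As the width grows, the function changes. Here the target is fixed and almost all neurons cancel.
- **All minima.** Constructions of flat directions concern particular families of minima. They give no lower bound on $\operatorname{null}(d,h)$.

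### 1.3 Overview: origins of rigidity

The starting point is the elementary identity
$$\sigma(\max(q,q'))+\sigma(\min(q,q'))=\sigma(q)+\sigma(q').$$
More generally, a group of neurons may exchange a set of linear forms among themselves without changing their sum. We call such a group a *switch*.

Suppose two switches with opposite output weights share a form $q$. Their kinks along $\{q=0\}$ cancel, so a perturbation in $\ker H$ must move both copies equally. If enough forms of a switch are immobile, the entire switch is immobile. Immobility therefore spreads from the $d$ kinks of the target along a chain of any length.

Such a chain uses more neurons in the second layer than in the first. Switches that sort their forms have the opposite imbalance. Combining the two gives exactly $h$ neurons in each layer.

Reading parameters from jumps across activation boundaries is standard in the identifiability literature, and cancelling configurations resemble the switching components of discrete tomography. The new ingredient is the use of the cancellations themselves to fix the parameters.

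## 2 Concepts and Methods

### 2.1 The Hessian at a regular minimum

**Lemma 1.** *Let $W$ be regular and realize the Bayes predictor. Then*
$$\mathcal L(W+\delta W)=\mathcal L(W)+\tfrac12H[\delta W]+o(\|\delta W\|^2),\tag{1}$$
*where $H$ is the Gauss–Newton form. Its kernel consists of the $\delta W$ with $dN[\delta W]=0$ a.e. for regression, and with $dN[\delta W]\in\mathbb R\mathbf 1$ a.e. for the mixture. It contains the $2h$-dimensional space of rescaling vectors*
$$\delta\ell_i=\lambda_i\ell_i,\quad \delta w_{ji}=(\mu_j-\lambda_i)w_{ji},\quad \delta b_{2,j}=\mu_jb_{2,j},\quad\delta a_j=-\mu_ja_j,\quad\delta b_3=0.$$

*Proof.* We argue as in Arjevani (2026, Section 5.1). For almost every $x$, the map $N(x;\cdot)$ is differentiable at $W$, with local Lipschitz constant $O(1+\|x\|)$. Expand the loss in the network output. The linear term has conditional mean zero given $x$, and dominated convergence gives (1). The description of the kernel follows from the Hessians of the two losses. The rescaling vectors are independent because every neuron has a nonzero incoming weight or bias. ∎

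Throughout, *Hessian* means the form in (1). It equals the classical Hessian whenever the latter exists. When all $a_j$ are nonzero scalars, setting $\mu_j=-\delta a_j/a_j$ gives
$$dN[\delta W]=\delta b_3+\sum_ja_j\mathbf 1_{g_j>0}\,u_j,\qquad u_j=\delta g_j-\mu_jg_j.\tag{2}$$

### 2.2 Switches

Among linear forms on $\mathbb R^d$, let
$$\mathbb A=\{q:q(\mathbf 1)=1\},\qquad\mathbb V=\{v:v(\mathbf 1)=0\}.$$
Then $\mathbb A$ is an affine space with direction space $\mathbb V$ and affine basis $x_1,\dots,x_d$. Distinct points of $\mathbb A$ have distinct zero hyperplanes.

A *switch* consists of a finite set $Q\subset\mathbb A$, a subset of *anchors*, and $|Q|$ functions called its *neurons*. We use three kinds.

**Cubes.** Let $c\in\mathbb A$, and let $v_1,\dots,v_r\in\mathbb V$ be independent, with $r\ge0$. The points are $c+\sum\epsilon_iv_i$ and the neurons are $c+\sum\epsilon_i|v_i|$, for $\epsilon\in\{\pm1\}^r$. The anchors may be any subset that affinely spans the cube. The cases $r=0,1,2$ are singletons, segments and squares.

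**Sorters.** Let $P_0,\dots,P_r$, with $r\ge1$, lie in this order on the graph of a strictly concave function in an affine plane of $\mathbb A$. Put $c=(P_0+P_r)/2$ and $v_i=P_i-c$ for $1\le i\le r$. Let $M_1\le\dots\le M_r$ be the pointwise order statistics of $|v_1|,\dots,|v_r|$. The points are $c\pm v_i$, the neurons are $c\pm M_j$, and the anchors are $P_0,\dots,P_r$.

**Hinges.** Let $q_1\ne q_2$ lie in $\mathbb A$, with midpoint $\omega$. The points are $q_1,q_2$, and both are anchors. The neurons are $\max(q_1,-q_2)$ and $\min(q_1,-q_2)$, that is, $\frac12(q_1-q_2)\pm|\omega|$.

Cubes and sorters are called *ordinary*, and $c$ is their *center*. Near almost every input, the neurons of an ordinary switch equal its points, each occurring once. Hence
$$\sum_{\text{neurons }g}\sigma(g)=\sum_{q\in Q}\sigma(q).\tag{3}$$
The same holds for a hinge with $q_2$ replaced by $-q_2$.

**Lemma 2.** *In a sorter:*

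1. *Each $M_j$ is a linear combination of the $r^2$ functions $|v_i|$ and $|v_i\pm v_l|$, $i<l$.*
2. *For $i\ne l$, some $M_j$ has a kink on $\{v_i=v_l\}$.*
3. *Each $M_j$ equals $|v_r|$ on a nonempty open set.*

The proof is in Section 4.1.

### 2.3 A rigidity criterion

Consider an ordered list of switches containing exactly one hinge, with midpoint $\omega$. Let $\mathcal K_0\subset\mathbb V$ contain one defining form for each hyperplane on which an ordinary neuron has a kink. Put $\mathcal K=\mathcal K_0\cup\{\omega\}$. We assume the following.

- **(a)** No anchor of a switch is a point of a later switch.
- **(b)** The point $\omega$ is outside the affine hull of every ordinary switch. For every point $q$ of every switch, $\omega-q$ is parallel to no element of $\mathcal K_0$.
- **(c)** The set $\mathcal K_0$ spans $\mathbb V$, and the centers of the ordinary switches affinely span $\mathbb A$.

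A *cell* is an open region of the hyperplane arrangement defined by $\mathcal K$. Every neuron is linear on every cell. A cell is a *contact* of a neuron $g$ if, for some anchor $q$ of its switch, the cell meets $\{q=0\}$ and $g=\pm q$ on it.

**Lemma 3.** *Assume (b). Let $u=\alpha+\sum_{\ell\in\mathcal K}\operatorname{sgn}(\ell)\,\alpha_\ell$, where $\alpha$ and the $\alpha_\ell$ are affine functions. If $u$ vanishes on all contacts of some neuron, then $u=0$.*

The proof is in Section 4.2.

By (c), $\mathcal K$ contains a basis $\mathcal B$ of the linear forms. Build a network with zero biases as follows. Its first-layer preactivations are the elements of $\mathcal K\cup(-\mathcal B)$. Their ReLUs span all linear forms and all $|\ell|$ with $\ell\in\mathcal K$. We may therefore take the neurons of the switches, with arbitrary signs, as the second-layer preactivations. The output weights are arbitrary nonzero numbers. The two hidden widths may differ for now.

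**Proposition 4.** *Under (a)–(c), this network is regular. Every perturbation of its weights and biases with $dN[\delta W]=0$ a.e. is a rescaling vector.*

*Proof.* Regularity holds because all linear pieces of the preactivations are nonzero. In (2),
$$u_j=\delta b_{2,j}+\sum_i\mathbf 1_{\ell_i>0}\,m_{ji},\qquad m_{ji}=(\delta w_{ji}-\mu_jw_{ji})\ell_i+w_{ji}\,\delta\ell_i .$$
This has the form required by Lemma 3.

*All $u_j$ vanish.* Let a cell $C$ meet $\{q=0\}$, where $q\in\mathbb A$. Compare the affine expressions of $dN$ on the two sides of a generic point of this hyperplane in $C$. Both are zero, so
$$\sum_{j:\ g_j=\pm q\text{ on }C}\pm a_ju_j=0\quad\text{on }C.\tag{4}$$
Each switch containing $q$ contributes exactly one term.

We use induction along the list. Let $C$ be a contact of $g_j$, with anchor $q$. By (a), all other terms of (4) come from earlier switches, and so vanish. Thus $u_j=0$ on every contact, and Lemma 3 gives $u_j=0$. Once all $u_j$ vanish, (2) gives $\delta b_3=0$.

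*Each $\delta\ell_i$ is a multiple of $\ell_i$.* If only neuron $i$ has the hyperplane $\{\ell_i=0\}$, the jump of $u_j$ across it gives $m_{ji}=0$ for all $j$. Some $w_{ji}$ is nonzero because the hyperplane carries a kink. Hence $\delta\ell_i\in\mathbb R\ell_i$.

Now let $\ell_{i'}=-\ell_i$. The jump gives $m_{ji}=m_{ji'}$, so
$$w_{ji}\,\delta\ell_i-w_{ji'}\,\delta\ell_{i'}\in\mathbb R\ell_i\quad\text{for all }j.$$
It suffices to show that the pairs $(w_{ji},w_{ji'})$ span $\mathbb R^2$. The functions $1,\sigma(\ell_1),\sigma(\ell_2),\dots$ are linearly independent, by inspection of kinks and independence of $\mathcal B$. The neurons of an ordinary switch average to its center. By (c), the span of the $g_j$ therefore contains $\ell_i=\sigma(\ell_i)-\sigma(\ell_{i'})$, so $(1,-1)$ is in the span of the pairs. A neuron with a kink on $\{\ell_i=0\}$ supplies a pair with nonzero sum.

Finally, write $\delta\ell_i=\lambda_i\ell_i$. Then
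$$0=u_j=\delta b_{2,j}+\sum_i\big(\delta w_{ji}-(\mu_j-\lambda_i)w_{ji}\big)\sigma(\ell_i),$$
and linear independence shows that $\delta W$ is a rescaling vector. ∎

## 3 Spectral Analysis

### 3.1 Regression: minima with no transverse directions

**Theorem 5.** *Let $d\ge6$ and $h\ge40d+10^8$. The regression problem has a regular global minimum $W^\star$, with zero biases, at which*
$$\dim\ker H=2h.$$
*Thus $\operatorname{null}(d,h)=2h$. The rescaling orbit of $W^\star$ is a connected component of the set of global minima.*

*Proof.* We build a list of switches $Q$ with nonzero weights $\gamma_Q$ such that
$$\sum_Q\gamma_Q\mathbf 1_Q=\mathbf 1_{\{x_1,\dots,x_d\}}\quad\text{on }\mathbb A.\tag{5}$$

**Step 1: a tower of cubes.** Use coordinates $(p,\xi,\eta,\zeta)\in\mathbb R^2\times\mathbb R\times\mathbb R\times\mathbb R^{d-5}$. Let $e$ be the unit vector of $\eta$, and let $z_1,\dots,z_{d-5}$ be those of $\zeta$. Put $p_1=(1,0)$, $p_2=(0,1)$ and $p_3=(-1,-1)$. For integers $t\ge0$, define
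$$O_t=te,\qquad v_{t,i}=\big((-1)^tp_i,\,2^t,\,1,\,0\big),\qquad Y_t=(0,\,3\cdot2^t,\,t+3,\,0),\qquad Y_t'=Y_t+e.$$
Let $Q_t$ be the four-dimensional cube with vertex $O_t$ and edges $v_{t,1},v_{t,2},v_{t,3},e$. Let
$$S_t=\{O_t\}\cup\{O_t+v_{t,i},\ O_t+v_{t,i}+e:\ i=1,2,3\}.$$
The sum of two of the $v_{t,i}$ equals $v_{t+1,l}+e$, where $l$ is the third index. Consequently,
$$Q_t=S_t\sqcup S_{t+1}\sqcup\{Y_t,Y_t'\}.\tag{6}$$
The sets $S_t$ and $\{Y_t,Y_t'\}$, over all $t$, are pairwise disjoint.

Put $X_i=Y_{2i-1}+z_i$ for $1\le i\le d-5$. The $d$ points
$$O_0+v_{0,1},\quad O_0+v_{0,2},\quad O_0+v_{0,3},\quad O_0+v_{0,1}+e,\quad Y_0,\quad X_1,\dots,X_{d-5}$$
are affinely independent. Identify the coordinate space with $\mathbb A$ by the affine map sending them to $x_1,\dots,x_d$. From now on every point, including $O_0$, is a nonzero linear form, and $-q$ denotes the negative of that form.

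Begin the list with $Q_0,\dots,Q_T$, giving $Q_t$ the weight $(-1)^t$. The anchors of $Q_0$ are $x_1,\dots,x_5$. For $t\ge1$, the anchors of $Q_t$ are $S_t$. In each case they affinely span the cube.

At any stage, call the right side of (5) minus its left side the *residual*. By (6), the sum over the tower telescopes, and the nonzero values of the residual are:

- $-1$ at $O_0$, $O_0+v_{0,2}+e$, $O_0+v_{0,3}+e$ and $Y_0'$;
- $(-1)^{t+1}$ at $Y_t$ and $Y_t'$, for $1\le t\le T$;
- $(-1)^{T+1}$ on $S_{T+1}$;
- $+1$ at each $X_i$.

Let $m$ be the number of neurons so far plus the size of the support of the residual. At this stage,
$$m=16(T+1)+(2T+d+6)=18T+d+22.$$

**Step 2: further switches.** Append the following.

| | Switch | Weight | Anchors | Change in $m$ |
|---|---|---|---|---|
| A | the square $\{Y_1,Y_1',X_1,X_1+e\}$ | $+1$ | first three | $2$ |
| B | segments $\{Y_{2i-1},X_i\}$, $2\le i\le d-5$ | $+1$ | both | $0$ |
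| C | sorters on disjoint runs $Y_{2s},Y_{2s+2},\dots,Y_{2s+2r}$, $s\ge1$ | $-1$ | the run | $2r-2$ each |
| D | optionally, the square $\{Y_{T-2},Y'_{T-2},O_{T+1},Y_{T-1}\}$ | $(-1)^{T+1}$ | first three | $1$ |

All $Y_t$ in A–C are required to have $t\le T$, and $t\le T-3$ if D is used. The set in D is a square because $Y_{T-2}+Y'_{T-2}=O_{T+1}+Y_{T-1}$.

The $Y_t$ lie on the strictly concave graph $\eta=3+\log_2(\xi/3)$ in the plane $\Pi=\{p=0,\zeta=0\}$, so the sorters are well defined. Their nonanchor points lie strictly below this graph and strictly inside the $\xi$-range of their run. These points therefore belong to no other switch listed so far.

Each appended switch cancels the residual at its anchors. Each nonanchor point is new, except for $Y_{T-1}$ in D, where the residual doubles. This gives the last column.

Next append the hinge with $q_1=X_1+e$, $q_2=O_0$ and weight $-1$. Finally, append a singleton at every point where the residual is still nonzero, weighted by that residual. These steps leave $m$ unchanged. Now (5) holds, and the number of neurons is
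$$m=18T+d+24+\varepsilon+\sum_{\text{sorters}}(2r-2),\tag{7}$$
where $\varepsilon\in\{0,1\}$ records whether D is used.

**Step 3: the network computes $f$.** Give each neuron the weight of its switch. Negate three preactivations: that of the singleton $Y_0'$, and two opposite neurons $c\pm\sum|v_i|$ of $Q_0$, where $c$ is the center of $Q_0$ and the $v_i$ are its half-edges.

Apply (3), (5) and $\sigma(-g)=\sigma(g)-g$. The hinge adds $O_0$ to $f$, the negated singleton adds $Y_0'$, and the two other negated neurons add $-2c$. Since $O_0$ and $Y_0'$ are opposite vertices of $Q_0$,
$$N=f+O_0+Y_0'-2c=f.$$

**Step 4: the criterion applies.** Condition (a) follows from (6) and Step 2.

For (b), we have $\omega=(0,3,\frac52,\frac12z_1)$. The square A lies in $\{\xi=6\}$, and all other ordinary switches lie in $\{\zeta_1=0\}$. None of their affine hulls contains $\omega$. All points of switches have integer coordinates, so $\omega-q$ has nonzero $\eta$- and $\zeta_1$-coordinates. The only direction in $\mathcal K_0$ with nonzero $\zeta_1$-coordinate is $z_1$, whose $\eta$-coordinate is zero.

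For (c), the edges of $Q_0$ and the $z_i$ span $\mathbb V$. The singletons include $Y_0'$ and $S_{T+1}\setminus\{O_{T+1}\}$, which together affinely span $\{\zeta=0\}$. The centers of A and B supply the remaining dimensions.

By Lemma 6 below, both widths can be made equal to $h$. Proposition 4 and Lemma 1 then give $\dim\ker H=2h$.

**Step 5: isolation.** Let $V$ be a complement of the rescaling vectors. By (1), $\mathcal L(W^\star+v)\ge c_0\|v\|^2$ for some $c_0>0$ and all small $v\in V$. By the inverse function theorem, every point near $W^\star$ is a rescaling of such a point $W^\star+v$. The orbit is therefore open in the set of global minima.

It is also closed. Every nonzero weight lies on an input–output path of nonzero weights, and products along paths are invariant under rescaling. Along a convergent sequence in the orbit, no nonzero weight can thus tend to zero, so the rescaling factors have positive limits. Since the orbit is connected, it is a component. ∎

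**Lemma 6.** *If $h\ge40d+10^8$, then $T$, $\varepsilon$ and the sorters can be chosen so that $m=|\mathcal K|+d=h$.*

The proof is in Section 4.3.

**Remark.** The large constant is needed only to make the two widths equal. For $d=6$ and $T=1$, without C and D, the construction has hidden widths $15$ and $48$. It has $922$ parameters and kernel dimension $63$.

### 3.2 Two or more inputs, and mixtures of Gaussians

A much simpler construction gives the right order in all dimensions $d\ge2$.

**Theorem 7.** *Let $d\ge2$ and $h\ge2d+4$. The regression problem (with $k=1$) and every mixture of $k$ Gaussians have a regular global minimum with*
$$2h\le\dim\ker H\le(5d+k+4)h+k.$$

*Proof.* In both layers, include the $2d$ preactivations $\pm x_i$. These realize $f$, as well as the affine Bayes logits of the mixture. Complete the first layer with $x_2-s$ for $1\le s\le h-2d$.

Let $r=\lfloor(h-2d)/2\rfloor$. Add the second-layer preactivations
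$$g_{\alpha\beta}=x_2-\alpha\sigma(x_1)-\beta\sigma(-x_1),\qquad\alpha,\beta\in\{1,\dots,r\},$$
with weight $+1$ for $\beta=\alpha$ and weight $-1$ for $\beta\equiv\alpha+1\pmod r$. Connect these $2r$ neurons to the first output only. They cancel on each side of $\{x_1=0\}$. If one neuron remains, give it the constant preactivation $-1$.

Perturb these $2r$ preactivations by functions $u_{\alpha\beta}(x_2)$ in the span of the $\sigma(x_2-s)$. Only the first output changes, so such a perturbation is in $\ker H$ exactly when $dN=0$.

For fixed $x_2>0$, the neuron $g_{\alpha\beta}$ is active on $-x_2/\beta<x_1<x_2/\alpha$. Each endpoint is shared by exactly two neurons, whose perturbations must therefore agree. These pairs form a single cycle, so all $u_{\alpha\beta}$ are equal. Hence
$$\operatorname{rank}H\ge(2r-1)(h-2d)\ge h^2-(4d+2)h.$$
There are $h^2+(d+k+2)h+k$ parameters. ∎

### 3.3 One input: the exponent 3/2

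On the line, overparameterization does force transverse directions, although not quadratically many.

**Theorem 8.** *For $h\ge3$,*
$$\tfrac16h^{3/2}-5h\le\operatorname{null}(1,h)\le O(h^{3/2}).$$

*Proof.* **Lower bound.** Take any regular global minimum, rescaled so that $a_j\in\{0,\pm1\}$. Choose $t_0<\dots<t_h$ to include $0$ and all first-layer breakpoints. On $I_i=(t_{i-1},t_i)$, each $g_j$ is affine and not identically zero.

Partition the neurons that have $a_j\ne0$ and a zero in $I_i$ into *groups*, according to the position of that zero. Since $f$ is affine on $I_i$, each group satisfies $\sum a_j|g_j'|=0$, and so has at least two members. In a group $\{j,j'\}$ of size two, $a_j=-a_{j'}$ and $|g_j|=|g_{j'}|$ on $\overline{I_i}$. Let $n_i$ be the number of groups and put $e_i=h-2n_i$. At most $e_i$ groups have more than two members.

For $1\le i<h$, let $K_i$ be the space of $y\in\mathbb R^h$ such that
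$$\sum_{j\in\Gamma}a_j\operatorname{sgn}(g_j(t_i))\,y_j=0\quad\text{for every group }\Gamma\text{ of }I_i\text{ or }I_{i+1}.\tag{8}$$
Put $\kappa_i=\dim K_i$. Equations (8) say that $\sum_ja_jy_j\mathbf 1_{g_j>0}$ is a.e. constant on each of these two intervals.

Let $\phi_i$ be the hat function at $t_i$. Consider perturbations $\delta g_j=\sum_iy^{(i)}_j\phi_i$ with $y^{(i)}\in K_i$. The function $\sum_ja_j\mathbf 1_{g_j>0}\delta g_j$ is affine on each $I_i$ and vanishes outside $[t_0,t_h]$. Its vanishing imposes at most $2h$ further conditions.

The perturbations must also be realized by parameters. The $h$-tuples of continuous piecewise affine functions with knots $t_0,\dots,t_h$ form a space of dimension $h(h+3)$. The parameters $(\delta W_2,\delta b_2)$ map linearly into it from a space of dimension $h(h+1)$. Taking a preimage thus loses at most $2h$ dimensions, and
$$\dim\ker H\ge\sum_i\kappa_i-4h.\tag{9}$$

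We bound $\kappa_i$ in two ways. Counting equations gives $\kappa_i\ge(e_i+e_{i+1})/2$. Next, let $\nu_i$ be the number of distinct nonzero values among the $|g_j(t_i)|$. The vectors
$$y_j=\operatorname{sgn}(g_j(t_i))\,F(|g_j(t_i)|),$$
with $F$ arbitrary, form a space of dimension $\nu_i$ and satisfy (8) for all groups of size two. Hence $\kappa_i\ge\nu_i-e_i-e_{i+1}$. Together, the two bounds give $\nu_i\le3\kappa_i$.

A zero in $I_i$ is determined by the absolute values at the two endpoints, so $n_i\le\nu_{i-1}\nu_i$. For $2\le i<h$ we obtain
$$h=2n_i+e_i\le18\kappa_{i-1}\kappa_i+2\kappa_i\le9(\kappa_{i-1}+\kappa_i)^2.$$
Thus $\sum_i\kappa_i\ge(h-2)\sqrt h/6$, and (9) proves the lower bound.

**Upper bound.** Use the first layer $\sigma(x-i)$, $0\le i<h$. Put $r=\lfloor\sqrt{(h-1)/2}\rfloor$, and consider sequences $\lambda_0,\dots,\lambda_{h-1}\in\{0,\dots,r-1\}$. Assign weight $+1$ to the $r^2$ sequences with $\lambda_{i+1}=\lambda_{i-1}$. Assign weight $-1$ to the $r^2$ sequences with $\lambda_{i+1}\equiv\lambda_{i-1}+1\pmod r$.

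For each sequence, take the preactivation with
$$g(i)=2^{\lambda_i}\ \ (i\text{ even}),\qquad g(i)=-3^{\lambda_i}\ \ (i\text{ odd}),$$
affine between consecutive integers and constant outside $[0,h-1]$. Each pair $(\lambda_i,\lambda_{i+1})$ occurs once with each weight, so these neurons cancel. One further neuron realizes $f=\sigma(\sigma(x)+1)-1$. Give the rest the preactivation $-1$.

Perturb the $2r^2$ preactivations by hat functions at $1,\dots,h-2$. On $[i,i+1]$, distinct pairs have distinct zeros, by unique factorization. Thus $dN=0$ forces the two neurons sharing a pair to have equal perturbations on that interval.

At the knot $i$, these equalities join all neurons with a given $\lambda_i$ in one cycle. At most $r$ free values remain per knot. Hence
$$\operatorname{rank}H\ge(2r^2-r)(h-2)=h^2-O(h^{3/2}),$$
while there are $h^2+4h+1$ parameters. ∎

### 3.4 The minimal width

The last case is the exact setting of Arjevani (2026, Section 4.2). Here the value $2h$ is not attained, so Theorem 5 requires overparameterization.

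**Theorem 9.** *For $d\ge2$, $\operatorname{null}(d,d)=3d-1$.*

*Proof.* **The first layer.** At a global minimum $W_1$ is invertible, because there is no direction along which $f$ is everywhere constant. Write $\ell_i=w\cdot x+\beta$, and let $v$ be the $i$th column of $W_1^{-1}$. Then $\partial_vf=0$ on $\{\ell_i<0\}$. Thus $\sum_{l\in A}v_l=0$ whenever this half-space meets the open orthant whose positive coordinates are indexed by $A$.

If $w_l<0$, this applies to every $A\ni l$ and gives $v=0$, which is impossible. If $w_l>0$, it applies to every $A\not\ni l$, so $v$ is supported on $l$. Hence $w$ has exactly one nonzero entry $w_l>0$. The case $A=\{l\}$ then forces $\beta\ge0$.

After permuting and rescaling, $\ell_i=x_i+\beta_i$ with $\beta_i\ge0$. Put $y_i=\sigma(\ell_i)$. The remaining layers compute $\sum_i\sigma(y_i-\beta_i)$ on $y\ge0$. Let $s$ be the number of positive $\beta_i$.

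**Lower bound.** If some $a_j=0$, the $d+1$ incoming parameters of that neuron give kernel vectors. These meet the rescaling vectors in one dimension, so $\dim\ker H\ge3d$. Assume from now on that all $a_j\ne0$.

For $\beta_i>0$, increase $\beta_i$ at unit rate and put $\delta b_{2,j}=-w_{ji}$. This is an infinitesimal version of the translation of a hidden hyperplane in Gegenfurtner et al. (2026). It gives
$$dN=-\mathbf 1_{\ell_i<0}\sum_ja_jw_{ji}\mathbf 1_{g_j>0}.$$
By regularity, on $\{\ell_i<0\}$ the sum is a.e. the derivative of $\sigma(y_i-\beta_i)$ at $y_i=0$, which is zero. Therefore
$$\dim\ker H\ge2d+s+\dim K,$$
where $K$ consists of the kernel vectors supported on $(W_2,b_2,b_3)$. Independence is seen by inspecting $\delta W_1$, $\delta b_1$ and $\delta W_3$ in turn.

A hyperplane $\{g_j=0\}$ meeting $\{y>0\}$ is either one of the $s$ kinks $\{y_i=\beta_i\}$ or is shared by at least two neurons. There are at most $(d+s)/2$ such hyperplanes. The $d+1$ functions $1$ and $\mathbf 1_{g_j>0}$ thus satisfy at least $(d-s)/2$ independent linear relations. Each relation gives a vector of $K$ through $(\delta b_2,\delta b_3)$.

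If $d-s\le2$, this yields $s+\dim K\ge d-1$. If $d-s\ge3$, some nonzero relation omits the constant function. Multiplying it by $1,y_1,\dots,y_d$ gives $\dim K\ge d+1$. In both cases $\dim\ker H\ge3d-1$.

**Upper bound.** Take $\beta_1=\beta_2=0$ and $\beta_i=1$ for $i\ge3$. With $g=y_1+y_2-1$, the network
$$\sigma(g)-\sigma(-g)+1+\sum_{i\ge3}\sigma(y_i-1)$$
is regular and equals $f$. Put $\theta_i=\mathbf 1_{x_i>0}$. The image of $dN$ contains four families:

- $\theta_i$ and $\theta_ix_l$, for all $i,l$;
- $\theta_iy_l$, for $i\ge3$ and $l\ne i$;
- $1$, and $y_l$ for $l\ge3$;
- $\mathbf 1_{g>0}$ and $\mathbf 1_{g>0}\,y_l$, for all $l$.

The first three families consist of distinct tensor products of the independent univariate functions $1,\ t,\ \mathbf 1_{t>0},\ \sigma(t),\ \sigma(t+1)$. They are affine on the positive orthant, and no nontrivial combination of the fourth family is. All $2d^2+2$ functions are therefore independent. Since there are $2d^2+3d+1$ parameters, $\dim\ker H\le3d-1$. ∎

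## 4 Further Concepts and Proofs

### 4.1 Sorters

*Proof of Lemma 2.* The case $r=1$ is immediate. For $r\ge2$, the $v_i$ span a plane, and we regard them as linear functions on $\mathbb R^2$. Strict concavity gives $v_i\ne\pm v_l$ for $i\ne l$.

(1) Each $M_j$ is continuous, even, positively homogeneous and piecewise linear. Its kinks lie on the lines $v_i=0$ and $v_i=\pm v_l$. By evenness, the kink has the same strength on the two rays of such a line $\{\ell=0\}$. Subtracting a multiple of $|\ell|$ removes both. After all kinks are removed, the remainder is linear and even, hence zero.

(2) On a ray of $\{v_i=v_l\}$, two order statistics coincide. If both were linear across the ray, their difference would be linear, of one sign, and zero on the ray. They would then coincide on an open set, which is impossible.

(3) At the point where each $v_i$ evaluates to its own horizontal coordinate, $|v_r|$ is strictly the largest. At a nonzero point with $v_r=0$, it is strictly the smallest. Its rank changes only where one of the forms
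$$v_r-v_i=P_r-P_i,\qquad v_r+v_i=P_i-P_0\qquad(0<i<r)$$
vanishes. By strict concavity, these chords have pairwise distinct slopes. Along the unit circle the rank therefore changes by one at a time, and takes every value on an open arc. ∎

### 4.2 Contacts determine a perturbation

*Proof of Lemma 3.* If $u$ vanishes on both sides of a generic point of $\{\ell=0\}$, then $\alpha_\ell=0$. We use this repeatedly. Let $g$ be the neuron in the statement.

**Hinges.** Here $g=q_1$ on one side of $\{\omega=0\}$, and $g=-q_2$ on the other. Let $\ell\in\mathcal K_0$. Since
$$\operatorname{span}(q_1,\omega)\cap\mathbb V=\mathbb R(\omega-q_1),$$
condition (b) makes $\ell,q_1,\omega$ independent. Also $\operatorname{span}(q_1,\ell)\cap\mathbb V=\mathbb R\ell$, so no other element of $\mathcal K$ vanishes identically on $\{q_1=\ell=0\}$.

Choose a generic point of this subspace on the side where $g=q_1$. Its two adjacent cells are contacts, so $\alpha_\ell=0$. There are contacts on both sides of $\{\omega=0\}$, which gives $\alpha\pm\alpha_\omega=0$.

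**Ordinary switches: reduction.** The neuron equals some anchor $q$ on a nonempty open cone $D$ defined by forms in the direction space of its switch. For sorters this uses Lemma 2(3). By (b), a basis of that space together with $q$ and $\omega$ is linearly independent. Thus $D$ meets $\{q=\omega=0\}$.

Again by (b), no element of $\mathcal K_0$ vanishes identically on this subspace. The two cells at a generic point of $D\cap\{q=\omega=0\}$ are contacts, so $\alpha_\omega=0$.

Now $u$ is affine on each region of the arrangement defined by $\mathcal K_0$. Such a region is invariant under translation by $\mathbb R\mathbf 1$, and so meets $\{q=0\}$ for every $q\in\mathbb A$. If $g$ equals an anchor on the region, the region therefore contains a contact. Hence *$u=0$ on every region where $g$ equals an anchor.*

**Cubes.** On the orthant $\{s_iv_i>0\text{ for all }i\}$, the neuron $c+\sum\epsilon_i|v_i|$ equals $c+\sum\epsilon_is_iv_i$. So $u$ vanishes on a family of orthants whose sign vectors form an affinely spanning set $\Sigma\subseteq\{\pm1\}^r$.

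Let $\ell\in\mathcal K_0$ be parallel to no $v_i$, and suppose that $\{\ell=0\}$ misses all these orthants. Then $\ell=\sum\lambda_iv_i$, and for each $s\in\Sigma$ the nonzero numbers $\lambda_is_i$ share a sign. At least two coefficients $\lambda_i,\lambda_l$ are nonzero. Hence $s_is_l$ is constant on $\Sigma$, contradicting affine spanning.

So $\{\ell=0\}$ crosses one of the orthants, and $\alpha_\ell=0$. What remains is $u=\alpha+\sum_i\operatorname{sgn}(v_i)\alpha_i$, with $\alpha+\sum_is_i\alpha_i=0$ for all $s\in\Sigma$. Affine spanning gives $u=0$.

**Sorters.** Let $u_C$ be the affine function that agrees with $u$ on a cell $C$. Then $u_C+u_{-C}=2\alpha$. If $g=c+v$ on $C$, then $g=c-v$ on $-C$, and at least one of these two forms is an anchor. So at least one of $u_C,u_{-C}$ is zero.

By Lemma 2(3), some cell has $v=\pm v_r$. Both forms are then anchors, which gives $\alpha=0$. It follows that $u_C=0$ for every $C$. ∎

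### 4.3 Matching the widths

*Proof of Lemma 6.* Write
$$h-d-24=18T_0+2\rho+\varepsilon,\qquad0\le\rho\le8,\quad\varepsilon\in\{0,1\}.$$
Then $T_0>\frac{13}6d+5\cdot10^6$. Put $L=40000$, $s_0=2L+10$ and $J_1=\lfloor T_0/450\rfloor$.

For $0\le I\le L$ and $0\le J\le J_1$, take $T=T_0-22J$ and the following sorters:

- $I$ *short* sorters with $r=1$, on $(Y_{4i-2},Y_{4i})$ for $1\le i\le I$;
- one sorter with $r=\rho+1$, followed by $J$ sorters with $r=199$, on consecutive disjoint runs starting at $Y_{2s_0}$.

The indices used in A–C are at most $\max\{2d-11,\ 2s_0+20+400J\}$. This is at most $T-3$, because $T\ge\frac{428}{450}T_0>2d$ and $422J+2s_0+23\le T_0$. Since $18\cdot22=2\cdot199-2$, equation (7) gives $m=h$ for all $I$ and $J$.

Let $n(I,J)=|\mathcal K|+d$ be the first-layer width. We establish four facts.

*First, $n(0,0)<h$.* The tower has at most $3(T_0+1)+1$ edge directions. Switches A and B add $d-5$, switch D at most two, the sorter at most $81$, and the hinge one. Thus $n(0,0)\le3T_0+2d+83<h$.

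*Second, $n(0,J_1)>h$.* For odd $j>0$, the chord $Y_{2s+2j}-Y_{2s}$ has
$$\frac\xi\eta=\frac32\cdot4^s\cdot\frac{4^j-1}j.$$
The 2-adic valuation of this ratio determines $s$. The last factor is strictly increasing, and so determines $j$. These chords are therefore pairwise nonparallel. By Lemma 2(2), each sorter with $r=199$ contributes at least $100\cdot99$ of them to $\mathcal K_0$. Hence
$$n(0,J_1)\ge9900J_1>22T_0-9900>h.$$

*Third, $n(0,J+1)<n(0,J)+L$.* Shortening the tower adds no direction. The new position of D adds at most two, and the new sorter at most $199^2$.

*Fourth, $n(I,J)=n(0,J)+I$.* The $i$th short sorter has one kink direction. It is parallel to $\Pi$ and has
$$0<\frac\xi\eta=\frac92\cdot4^{2i-1}<4^{2L+1}.$$
These ratios are distinct. Every other kink direction parallel to $\Pi$ is $e$, an edge of D, or a direction of another sorter. It has a representative with $\xi\in4^{s_0}\mathbb Z$ and $|\eta|\le400$. Its ratio is therefore zero, infinite, or larger than $4^{2L+1}$ in absolute value.

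The first three facts give a $J$ with $0\le h-n(0,J)<L$. By the fourth, $I=h-n(0,J)$ gives $n(I,J)=h$. ∎

## 5 Concluding Remarks

The orbit bound $2h$ in Arjevani (2026) is exactly attained in the regression problem of that work, for every $d\ge6$ and all large widths. The quadratic kernels established there are thus properties of the families of minima analyzed. They do not follow from the ReLU activation, the symmetry of the data, global optimality and overparameterization taken together. An explanation of large exact kernels at convergence must also account for which minima training selects.

The regression proofs use only that the input law has a positive density and a finite second moment. By a linear change of variables, they apply to $\sum_{i\le d}\sigma(v_i\cdot x)$ for any basis $v_1,\dots,v_d$.

Our results concern exact zero eigenvalues. We give no uniform lower bound on the positive eigenvalues, so a near-zero bulk is not excluded. Nor do we claim that standard training finds these minima. The exact value of $\operatorname{null}(d,h)$ at large widths for $2\le d\le5$, and the first width at which $2h$ is attained, remain open.
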